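\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{example}{Example}

\newcommand{\C}{{\mathcal C}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Lie}{\operatorname{Lie}}

\title{A Degree Condition Characterizes the Input-to-State Practical
Stabilizability of Retarded Systems with Bracket-Generating Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when a retarded nonlinear system can be made
input-to-state practically stable, with arbitrarily small offset and gain from
the actuator disturbance, by a time-invariant state feedback with finite memory.
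The dynamics and the feedback are Lipschitz on bounded sets. A degree condition
of Brockett type, which involves only the constant histories, is shown to be
necessary. If the input vector fields are smooth, delay-free and
bracket-generating, the condition is also sufficient, whatever the retarded
drift, and a memory of five times the maximum delay is enough. Sufficiency comes
from an equivalence which needs no rank condition. A system is stabilizable in
this sense if and only if it has stabilizers which may use Lie brackets of
delay-free input fields and relaxed controls, and whose steady-state vector
fields can be deformed into ordinary ones, using such velocities only, without
meeting equilibria away from the origin. The feedback uses the past motion of
the plant as a clock.
\end{abstract}

\section{Introduction}

The feedback stabilization of nonlinear retarded systems is mostly studied by
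extending the theory of Artstein \cite{Artstein} and Sontag
\cite{SontagUniversal}. Control Lyapunov-Razumikhin functions are used in
\cite{Jankovic}, and stabilizability is characterized by control
Lyapunov-Krasovskii functionals in \cite{KarJiang}. Pepe \cite{Pepe} starts from
an invariantly differentiable control functional, modifies Sontag's formula, and
adds the redesign term of \cite{SontagISS}. He obtains locally Lipschitz,
time-invariant laws $u=k(x_t)$ which give input-to-state practical stability
with arbitrarily small gain and offset. Since the functional is assumed to be
given, the question remains of which systems admit such laws.

Controllability is not the answer. Already without delays, continuous
time-invariant feedback is subject to the conditions of Brockett
\cite{Brockett}, Krasnosel'ski\u{\i} and Zabre\u{\i}ko \cite{KZ} and Coron
\cite{Coron90}. Recent refinements \cite{Kvalheim}, \cite{CJ} are again
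necessary conditions, and a constructive necessary and sufficient one is asked
for in \cite{Kvalheim}. The usual remedy is to give the controller a clock.
Time-periodic feedback stabilizes driftless bracket-generating systems
\cite{Coron92}, and systems which are stabilizable by relaxed controls
\cite{CoronRosier}. Fast oscillations in time reproduce motions along Lie
brackets, in open loop \cite{HaynesHermes}, \cite{Liu} and in closed loop
\cite{MPS}. A law $u=k(x_t)$ has no access to time, so these results do not
apply to it.

In this paper we show that such a law can nevertheless use both Lie brackets of
delay-free input fields and relaxed controls, and that the only obstruction lies
on the constant histories (Theorem \ref{thgeneral}). When brackets and relaxed
controls generate all velocities, the obstruction is a Brouwer degree. For these
systems, with any retarded drift which is Lipschitz on bounded sets, laws with
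the performance obtained in \cite{Pepe} exist if and only if a finite-dimensional
degree condition holds (Theorem \ref{thdegree}). No control functional is
assumed, and the feedback may have a longer memory than the plant. As far as we
know, both results are new even for delay-free plants. Example \ref{exmemory}
shows that the first one is false for memoryless feedback.

The construction rests on the fact that a non-constant history has a moving
average with nonzero time derivative. This average can replace time in an
oscillating control. The oscillations must then be switched on without stopping
the motion which drives them, and this is the role of the topological condition.
The averaging computations are of the classical kind \cite{HaynesHermes},
\cite{Liu}. Adding oscillations one at a time, each much faster than the
previous ones, is an idea from convex integration \cite{Gromov}.

{\bf Notations}

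\noindent The Euclidean norm is $|\cdot|$, the essential supremum norm is
$\|\cdot\|_\infty$, and $B_r$ is the open ball of radius $r$ about $0\in R^n$.
We set $s^+=\max\{s,0\}$ and $\sat(s)=\min\{s^+,1\}$. For $H>0$, $\C_H$ is the
space of continuous maps $\phi:[-H,0]\to R^n$, with norm
$\|\phi\|_H=\max_{[-H,0]}|\phi|$. A map defined on $\C_H$ is also regarded, by
restriction of its argument, as a map on $\C_{H'}$ for $H'>H$. We write
$x_t(\tau)=x(t+\tau)$, and likewise $\phi_s(\tau)=\phi(s+\tau)$. For $x\in R^n$,
$\bar x$ is the constant history with value $x$. A map is {\it regular} if it is
Lipschitz on each bounded set. Smooth means $C^\infty$, and
$[X,Y]=DY\,X-DX\,Y$. The classes ${\mathcal K}_\infty$ and ${\mathcal{KL}}$ are
the usual ones (see \cite{Survey}). ISpS stands for input-to-state practical
stability.

\section{Preliminaries}

We study the retarded system
\begin{equation}\label{sys}
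\dot x(t)=f(x_t)+g(x_t)\,(u(t)+d(t))+h(x(t),w(t)),\qquad t\ge0 .
\end{equation}
Here $\Delta>0$, and the maps $f:\C_\Delta\to R^n$,
$g:\C_\Delta\to R^{n\times m}$ and $h:R^n\times R^{m'}\to R^n$ are regular. The
controls are $u$ and $w$, and the actuator disturbance $d$ is measurable and
essentially bounded. For $h=0$ this is the system of \cite{Pepe}, under the
Lipschitz assumption of \cite{Survey}. For $f=0$, $g=0$ it is a general
finite-dimensional control system. If the plant has no delay, $\Delta$ can be
any positive number. We use freely the standard results on existence,
uniqueness, continuous dependence and continuation \cite{HaleLunel}.

An {\it input field} is a smooth vector field $X$ on $R^n$ such that
$X(\phi(0))=g(\phi)v(\phi)$ for some regular $v:\C_\Delta\to R^m$. Every smooth
column of $g$ which depends only on $\phi(0)$ is an input field. By {\it
brackets} we mean the input fields and their iterated Lie brackets. Let
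$\Lie(x)$ be the span of the values of the brackets at $x$, and define the convex
set
\[
E(x)=f(\bar x)+g(\bar x)R^m+\Lie(x)+\conv h(x,R^{m'}).
\]

\begin{definition}
Let $H\ge\Delta$. A map $\Psi:\C_H\to R^n$ is an {\it admissible field} if
\[
\Psi(\phi)=f(\phi)+g(\phi)k(\phi)+h(\phi(0),w(\phi))
\]
with $k,w$ regular. It is an {\it extended field} if
\begin{equation}\label{ext}
\Psi(\phi)=f(\phi)+g(\phi)k(\phi)+\sum_{l\ge1}a_l(\phi)Y_l(\phi(0))
+\sum_{l\ge0}p_l(\phi)\,h(\phi(0),w_l(\phi)),
\end{equation}
where the $Y_l$ are brackets, the maps $k,a_l,p_l,w_l$ are regular, $p_l\ge0$,
$\sum_l p_l=1$, and on each bounded set all but finitely many of the $a_l,p_l$
vanish identically. The {\it steady-state field} of $\Psi$ is
$\bar\Psi(x)=\Psi(\bar x)\in E(x)$.
\end{definition}

The admissible fields are the closed loops which the controller can actually
produce. Extended fields may also use brackets, and relaxed controls in the sense
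of \cite{Artstein}. A convex combination of extended fields with regular
coefficients, finitely many of which are nonzero on each bounded set, is an
extended field.

\begin{definition}\label{defstab}
Extended fields $\Psi_\eps$, $\eps>0$, defined on a common space $\C_H$, form a
{\it stabilizing family with memory $H$} if there are $\beta\in{\mathcal{KL}}$
and $\gamma\in{\mathcal K}_\infty$, independent of $\eps$, such that, for all
$x_0\in\C_H$ and all $d$, the solution of
$\dot x(t)=\Psi_\eps(x_t)+g(x_t)d(t)$ exists for all $t\ge0$ and satisfies
\begin{equation}\label{isps}
|x(t)|\le\beta(\|x_0\|_H,t)+\gamma(\eps\|d\|_\infty)+\eps .
\end{equation}
The system (\ref{sys}) is {\it ISpS-stabilizable} (with memory $H$) if it has a
stabilizing family of admissible fields (with memory $H$).
\end{definition}

Inequality (\ref{isps}) is the estimate of Theorem 1 in \cite{Pepe}, with $\eps$
in place of the tuning parameter. Applied to constant solutions, it gives
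$\bar\Psi_\eps(x)\ne0$ for $|x|>\eps$.

\section{Main Results}

We call a vector field $F_0$ on $R^n$ {\it ordinary} if
\begin{equation}\label{ordinary}
F_0(x)=f(\bar x)+g(\bar x)u^0(x)+h(x,w^0(x))
\end{equation}
for some continuous maps $u^0,w^0$. No stability property is required of $F_0$.

\begin{theorem}\label{thgeneral}
The following statements are equivalent:
\begin{itemize}
\item[1)] the system (\ref{sys}) is ISpS-stabilizable;
\item[2)] there is a stabilizing family of extended fields $\Psi_\eps$ such that,
for every $\eps$, some continuous map $F:[0,1]\times\{|x|\ge2\eps\}\to R^n$
satisfies
\[
F(\lambda,x)\in E(x)\setminus\{0\},\qquad F(1,x)=\bar\Psi_\eps(x),
\]
and $F(0,\cdot)$ is the restriction of an ordinary field.
\end{itemize}
If 2) holds with memory $H_0\ge\Delta$, then 1) holds with memory $5H_0$.
\end{theorem}

The second theorem uses the following hypotheses.

\begin{hypothesis}[degree condition]\label{hdeg}
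For every $\eps>0$ there is an ordinary field $F_0$ such that $F_0(x)\ne0$ for
$|x|\ge\eps$ and the Brouwer degree $\deg(-F_0,B_\eps,0)$ equals $1$.
\end{hypothesis}

\begin{hypothesis}[rank condition]\label{hrank}
$\Lie(x)+\conv h(x,R^{m'})=R^n$ for every $x\in R^n$.
\end{hypothesis}

\begin{theorem}\label{thdegree}
For the system (\ref{sys}):
\begin{itemize}
\item[1)] ISpS-stabilizability, with any memory, implies Hypothesis \ref{hdeg};
\item[2)] Hypotheses \ref{hdeg} and \ref{hrank} imply ISpS-stabilizability with
memory $5\Delta$.
\end{itemize}
In particular, if $f$ is regular and $g_1,\dots,g_m$ are smooth
bracket-generating vector fields on $R^n$, then
\[
\dot x(t)=f(x_t)+\sum_{i=1}^m g_i(x(t))\,(u_i(t)+d_i(t))
\]
is ISpS-stabilizable if and only if Hypothesis \ref{hdeg} holds.
\end{theorem}

\begin{remark}
Hypothesis \ref{hdeg} is a practical form of the index condition of \cite{KZ}.
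It implies that $F_0(B_\eps)$ is a neighborhood of zero, as in Brockett's
condition. It depends on $f$ and $g$ only through their values on constant
histories. Under Hypothesis \ref{hrank}, therefore, the number, size and type of
the (known) delays in the drift have no influence on stabilizability.
\end{remark}

\begin{remark}
Theorem \ref{thgeneral} enlarges the scope of Sontag's formula. Let $h=0$ and
append finitely many brackets to $g$ as fictitious inputs. Suppose the enlarged
system satisfies Hypothesis 1 of \cite{Pepe}, and the maps $a,b$ defined there
are regular. Then the laws of \cite{Pepe} form a stabilizing family of extended
fields, and only the finite-dimensional homotopy in 2) is left to check.
\end{remark}

\begin{example}
Consider Brockett's integrator with a retarded drift (we omit $d$):
\[
\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad
\dot x_3=x_1u_2-x_2u_1+c_0x_3(t)+c_1x_3(t-\Delta).
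\]
It is ISpS-stabilizable if and only if $c=c_0+c_1\ne0$. Indeed, the input fields
are bracket-generating. If $c=0$, an ordinary field never points along the
$x_3$-axis, so its degree is zero. If $c\ne0$, take
$u^0=(-x_1,\operatorname{sign}(c)x_2)$. Scaling the term $x_1u_2-x_2u_1$ to zero
deforms $-F_0$, without zeros off the origin, into a linear map with determinant
$|c|>0$.
\end{example}

\begin{example}\label{exmemory}
The planar system
\[
\dot x_1=w^2(x_1-x_2),\qquad \dot x_2=w^2(x_2-w)
\]
is obtained by removing an integrator from an example in
\cite[Section 11.1]{CoronBook}. No continuous law $w(x)$ brings all its solutions
to a bounded set. Such a law would have no zero outside some ball $B_r$, hence a
constant sign there. If $w>0$ there, then $\dot x_2<0$ on the half-plane
$x_2<-r$, which is therefore invariant. The case $w<0$ is symmetric.

Now let $z=4(x_2-x_1)$ and $W=1+z^2$. Give the control values $\pm W$ the weights
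$(1\pm z/W)/(2W^2)$, and give the remaining weight to $w=0$. The resulting
extended field is $F_1(x)=(x_1-x_2,\,4x_1-3x_2)$, which is linear and Hurwitz.
Let $F_0$ be the ordinary field given by $w^0(x)=|x|/2$. Off the line $x_1=x_2$,
the first components of $F_0$ and $F_1$ have the same strict sign. At $x=(s,s)$,
$s\ne0$, both second components have the sign of $s$. Hence
$(1-\lambda)F_0+\lambda F_1$ has no zero off the origin. By Theorem
\ref{thgeneral}, the system is ISpS-stabilizable with arbitrarily short positive
memory.
\end{example}

\section{Proof of Theorem \ref{thgeneral}}

Statement 1) implies 2), with a constant homotopy. Assume 2). By enlarging
$\Delta$ we may suppose that $H_0=\Delta$. We set $H=5\Delta$, fix $\eps$, and
let $\beta,\gamma$ be the functions in (\ref{isps}) for the given family.

\subsection{Signals and Clocks}

A {\it $K$-signal} consists of a time $T\in[0,K]$, a continuous
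$x:[-H,T]\to R^n$ with $|x|\le K$, and a measurable $d:[0,T]\to R^m$ with
$\|d\|_\infty\le K$. Its {\it defect} with respect to a regular map
$\Psi:\C_H\to R^n$ is
\[
\D(\Psi)=\max_{0\le s\le t\le T}\Big|x(t)-x(s)
-\int_s^t\big(\Psi(x_\tau)+g(x_\tau)d(\tau)\big)d\tau\Big| .
\]
A regular functional $y:\C_H\to R$ is {\it tame} if, for each $K$, the total
variation of $t\mapsto y(x_t)$ on $[0,T]$ is bounded over all $K$-signals. A
locally Lipschitz function of finitely many tame functionals is tame.

Let $z$ be a continuous function with values in $[0,K]$. For $t\in[a,a+\ell]$,
the running maximum $\max_{[t-\ell,t]}z$ is the larger of the two monotone
functions $\max_{[t-\ell,a]}z$ and $\max_{[a,t]}z$. Its variation on
$[a,a+\ell]$ is therefore at most $2K$. In particular, $\|\cdot\|_H$ is tame.

For a smooth $R^n$-valued function $\rho$ with compact support in $(-H,0)$, set
\[
\theta(\phi)=\int_{-H}^0\rho(\tau)^T\phi(\tau)d\tau,\qquad
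\theta'(\phi)=-\int_{-H}^0\rho'(\tau)^T\phi(\tau)d\tau .
\]
We call $\theta$ a {\it clock}. For every continuous $x$ one has
$\frac{d}{dt}\theta(x_t)=\theta'(x_t)$. Thus $\theta'$ is the invariant derivative
of $\theta$ in the sense of \cite{Kim}, and the current control does not appear
in it. Both $\theta$ and $\theta'$ are tame. For $0<\ell\le H$ define on $\C_\ell$
the continuous seminorm
\[
N_\ell(\phi)=\sup\{|\theta'(\phi)|:\ \operatorname{supp}\rho\subset(-\ell,0),\
\|\rho''\|_\infty\le1\}.
\]
Note that $N_\ell(\phi_s)\le N_{\ell'}(\phi)$ whenever $\ell-\ell'\le s\le0$.

\begin{lemma}\label{lemclock}
i) Given $K,c>0$, there are finitely many clocks such that, whenever
$\|\phi\|_H\le K$ and $N_H(\phi)\ge c$, one of them has $|\theta'(\phi)|\ge2$.

ii) Given $L,\nu>0$, there is $\eta\in(0,\nu]$ with the following property. If
$N_{2\Delta}(\phi)\le2\eta$, and $|\phi(t)-\phi(s)|\le L|t-s|+\eta$ for all $s,t$
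in an interval $I\subset[-2\Delta,0]$, then $|\phi(t)-\phi(s)|\le\nu$ for all
$s,t\in I$.
\end{lemma}

\begin{IEEEproof}
i) By the Arzel\`a-Ascoli theorem, the functions $\rho'$ occurring in $N_H$ have
a finite $c/(4HK)$-net in the uniform norm. One member of the net gives
$|\theta'(\phi)|\ge c/2$. Multiply these clocks by $4/c$.

ii) Let $\sigma=\nu/(8L)$, let $\psi$ be a smooth probability density supported
in $(0,\sigma)$, and let $\eta=\frac{\nu}{8}\min\{1,1/\|\psi'\|_\infty\}$.
Suppose $|\phi(t)-\phi(s)|>\nu$ with $s<t$ in $I$. Then $t-s>7\sigma$. Let $e$ be
the unit vector along $\phi(t)-\phi(s)$, and define $\rho$, supported in $(s,t)$,
by $\rho'(\tau)=(\psi(\tau-s)-\psi(t-\tau))e$. Then
$\theta'(\phi)\ge\nu-2(L\sigma+\eta)\ge\nu/2$. Hence
$N_{2\Delta}(\phi)\ge\nu/(2\|\psi'\|_\infty)>2\eta$, a contradiction.
\end{IEEEproof}

\subsection{A Homotopy Which Tolerates the Disturbance}

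Let $r(s)=\gamma^{-1}(s/2)/\eps$, so that $|d|\le r(s)$ means
$2\gamma(\eps|d|)\le s$.

\begin{lemma}\label{lemhom}
There is a map $\Phi:[0,1]\times\C_\Delta\to R^n$ of the form (\ref{ext}), whose
coefficients meet the requirements of (\ref{ext}) as functions of
$(\lambda,\phi)$, such that:
\begin{itemize}
\item[i)] $\Phi(1,\cdot)=\Psi_\eps$;
\item[ii)] $w_0=w_*(\phi(0))$ for a smooth map $w_*$, and at $\lambda=0$ one has
$p_0=1$ and all $a_l=0$;
\item[iii)] $\Phi(\lambda,\bar x)+g(\bar x)d\ne0$ whenever $|x|\ge3\eps$ and
$|d|\le r(|x|)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Approximate the maps $u^0,w^0$ defining $F(0,\cdot)$ by smooth maps $u_*,w_*$, so
closely that the admissible field $\Psi^0$ given by $u_*(\phi(0))$,
$w_*(\phi(0))$ satisfies $|\bar\Psi^0(x)-F(0,x)|<|F(0,x)|$ for $|x|\ge2\eps$.

Each vector $F(\lambda,x)\in E(x)$ is the value at $\bar x$ of an extended field
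with constant $k,a_l,p_l,w_l$. The steady-state field of the latter differs from
$F$ by less than $|F|$ near $(\lambda,x)$. Combining such fields by a smooth,
locally finite partition of unity in $(\lambda,\phi(0))$, we get extended fields
$\Theta(\lambda,\cdot)$ with
$|\Theta(\lambda,\bar x)-F(\lambda,x)|<|F(\lambda,x)|$ for $|x|\ge2\eps$.

Concatenate the segment from $\Psi^0$ to $\Theta(0,\cdot)$, the path $\Theta$,
and the segment from $\Theta(1,\cdot)$ to $\Psi_\eps$. The resulting path
$\Phi^0(\lambda,\cdot)$, $\lambda\in[0,1]$, satisfies i) and ii), and
$P(\lambda,x)=\Phi^0(\lambda,\bar x)$ does not vanish for $|x|\ge2\eps$.

We now add a redesign term in the manner of \cite{SontagISS}. Write
$G(x)=g(\bar x)$. Choose a smooth $q>0$ such that
$2\sqrt{q(x)}\,|P(\lambda,x)|>r(|x|)$ for all $\lambda$ and all $|x|\ge3\eps$.
Let $\Phi$ be the path, reparametrized on $[0,1]$, described by
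\[
\Phi^0(\lambda,\phi)+s\,q(\phi(0))\,g(\phi)\,G(\phi(0))^TP(\lambda,\phi(0))
\]
as $(\lambda,s)$ runs along the segments from $(0,1)$ to $(1,1)$ and from $(1,1)$
to $(1,0)$. Properties i) and ii) persist. A failure of iii) would mean
$(I+sqGG^T)P+Gd=0$, that is,
\[
P=-Gd',\qquad d'=(I+sqG^TG)^{-1}d .
\]
If $s=1$, this gives $|P|\le|d|/(2\sqrt q)$, contrary to the choice of $q$. If
$\lambda=1$, then $x$ is a constant solution for $\Psi_\eps$ with the disturbance
$d'$, and $|d'|\le|d|$. So (\ref{isps}) gives $|x|\le|x|/2+\eps$, contrary to
$|x|\ge3\eps$.
\end{IEEEproof}

\subsection{Moving Along the Homotopy}

An extended field on $\C_{4\Delta}$ is {\it admissible near rest} if it has a
representation (\ref{ext}) with $w_0(\phi)=w_*(\phi(0))$, $w_*$ smooth, and with
the following property. For each $K$ there is $c>0$ such that
$\|\phi\|_{4\Delta}\le K$ and $N_{4\Delta}(\phi)<c$ imply $p_0(\phi)=1$ and
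$a_l(\phi)=0$ for all $l$.

For a given disturbance $d$, put
\begin{equation}\label{defb}
b=\max\{3\eps,\,2\gamma(\eps\|d\|_\infty)\},\qquad \kappa(b)=\beta(2b,0)+2b .
\end{equation}

\begin{lemma}\label{lemswitch}
There is an extended field $\Psi$ on $\C_{4\Delta}$, admissible near rest, with
the following property. For each $K$ there is $\delta>0$ such that every
$K$-signal with $\D(\Psi)\le\delta$ satisfies
\begin{equation}\label{robust}
|x(t)|\le\beta\big(2\|x_0\|_H,(t-2\Delta)^+\big)+\kappa(b),\qquad 0\le t\le T .
\end{equation}
\end{lemma}

\begin{IEEEproof}
For each integer $j\ge1$, let $L_j\ge1$ be both a bound and a Lipschitz constant,
in $\lambda$ and in $\phi$, of $\Phi(\lambda,\phi)+g(\phi)d$ for
$\|\phi\|_\Delta\le j$, $|d|\le r(j)$. By Lemma \ref{lemhom} and compactness,
there is $\mu_j>0$ with
\[
|\Phi(\lambda,\bar x)+g(\bar x)d|\ge\mu_j
\quad\text{for }3\eps\le|x|\le j,\ |d|\le r(|x|).
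\]
Take an integer $Q_j\ge8L_j/\mu_j$, set
\[
\nu_j=\min\Big\{\eps,\ \frac{\mu_j}{4L_j},\ \frac{\Delta\mu_j}{8Q_j}\Big\},
\]
and let $\eta_j\le\nu_j$ be given by Lemma \ref{lemclock} ii) for $L_j,\nu_j$.
Choose a positive, locally Lipschitz function $\eta$ on $[0,\infty)$ with
$\eta\le\eta_j$ on $[j-1,j]$. Define the regular maps
\[
\chi(\phi)=\sat\Big(\frac{N_{2\Delta}(\phi)}{\eta(\|\phi\|_{3\Delta})}-1\Big),
\qquad \lambda(\phi)=\max_{-\Delta\le s\le0}\chi(\phi_s),\qquad
\Psi(\phi)=\Phi(\lambda(\phi),\phi).
\]
If $\|\phi\|_{4\Delta}\le K$ and $N_{4\Delta}(\phi)<\min_{[0,K]}\eta$, then
$\lambda(\phi)=0$. So $\Psi$ is admissible near rest.

Consider a $K$-signal with $\D(\Psi)\le\delta\le\min_{j\le K+1}\eta_j$. We claim
that $\lambda(x_t)<1$ implies
\begin{equation}\label{alt}
\|x_t\|_\Delta\le2b,\qquad\text{or else}\qquad
t\le2\Delta\ \text{ and }\ \|x_t\|_\Delta\le2\|x_0\|_H .
\end{equation}
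This is clear if $\|x_t\|_{3\Delta}\le b$. Otherwise let
$j=\lceil\|x_t\|_{3\Delta}\rceil$, so that $\|d\|_\infty\le r(j)$. On
$I=[(t-2\Delta)^+,t]$ we have $|x(s)-x(s')|\le L_j|s-s'|+\eta_j$. Moreover
$\chi(x_t)<1$ gives $N_{2\Delta}(x_t)\le2\eta_j$. By Lemma \ref{lemclock},
\begin{equation}\label{osc}
|x(s)-x(s')|\le\nu_j\le\eps,\qquad s,s'\in I .
\end{equation}
If $t\le2\Delta$, then
$\|x_t\|_\Delta\le\|x_0\|_H+\eps\le2\max\{\|x_0\|_H,b\}$, and (\ref{alt}) holds.
If $t>2\Delta$, put $z=x(t)$. By (\ref{osc}) it is enough to show that $|z|\le b$.

Suppose $|z|>b$. Then $3\eps\le|z|\le j$ and $\|d\|_\infty\le r(|z|)$. The
function $\lambda(x_s)$ is a running maximum, so its variation on $[t-\Delta,t]$
is at most $2$. Hence on some subinterval $J$ of length $\Delta/Q_j$ it stays
within $2/Q_j\le\mu_j/(4L_j)$ of a constant $\lambda_*$. For $s\in J$ we also
have $\|x_s-\bar z\|_\Delta\le\nu_j$. Therefore $\Psi(x_s)+g(x_s)d(s)$ is within
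$\mu_j/2$ of $\Phi(\lambda_*,\bar z)+g(\bar z)d(s)$. The mean of the latter over
$J$ has norm at least $\mu_j$, because the mean of $d$ has norm at most $r(|z|)$.
Thus the increment of $x$ over $J$ has norm at least
$\Delta\mu_j/(2Q_j)-\delta\ge3\nu_j$. This contradicts (\ref{osc}) and proves the
claim.

Given $t$, let $s$ be the supremum of the times $\tau\in[0,t]$ with
$\lambda(x_\tau)<1$, and let $s=0$ if there are none. By continuity, (\ref{alt})
holds at time $s$. On $(s,t]$ we have $\Psi(x_\tau)=\Psi_\eps(x_\tau)$. Let $y$ be
the solution for $\Psi_\eps$ and $d$ which starts from $x_s$ at time $s$. By
(\ref{isps}), $y$ is bounded in terms of $K$. By Gronwall's inequality,
$|x-y|\le\eps$ on $[s,t]$ if $\delta$ is small enough in terms of $K$. So
\[
|x(t)|\le\beta(\|x_s\|_\Delta,t-s)+\gamma(\eps\|d\|_\infty)+2\eps
\le\beta(\|x_s\|_\Delta,t-s)+2b,
\]
and (\ref{robust}) follows from (\ref{alt}).
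\end{IEEEproof}

\subsection{Elimination of Brackets and Relaxed Controls}

The next lemma is a time-invariant counterpart of the classical approximation
theorems. It involves no stability assumption.

\begin{lemma}\label{lemreal}
Let $\Psi$ be an extended field on $\C_{4\Delta}$ which is admissible near rest,
and let $K_j,\delta_j>0$ be given for $j=0,1,\dots$. There is an admissible field
$\Psi^*$ on $\C_H$ such that, for every $j$, every $K_j$-signal with
$\|x_t\|_H\ge j$ on $[0,T]$ and $\D(\Psi^*)=0$ satisfies $\D(\Psi)\le\delta_j$.
\end{lemma}

\begin{IEEEproof}
For $i=0,1,\dots$, let
\[
S_i=\{\phi:\ i-1<\|\phi\|_H<i+1\},\qquad
\pi_i(\phi)=\big(1-\big|\|\phi\|_H-i\big|\big)^+ .
\]
The $\pi_i$ are tame, vanish outside $S_i$, and add up to $1$.

A {\it move of level $i$} is a way of replacing a regular map $\Psi_{\rm old}$ by
a regular map $\Psi_{\rm new}$, equal to it outside $S_i$, which for any given
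$K,\delta>0$ can be carried out so that, for some $\delta'>0$,
\begin{equation}\label{move}
\D(\Psi_{\rm new})\le\delta'\ \Longrightarrow\ \D(\Psi_{\rm old})\le\delta
\qquad\text{for all $K$-signals.}
\end{equation}

We shall turn $\Psi$ into an admissible field in five steps. Each step is a
sequence of moves, with finitely many of each level. Let us first see that this
suffices. Call a $K_j$-signal with $\|x_t\|_H\ge j$ on $[0,T]$ a signal of type
$j$. We maintain numbers $\hat\delta_j>0$, initially $\delta_j$, such that a
signal of type $j$ with defect at most $\hat\delta_j$ for the current field has
$\D(\Psi)\le\delta_j$. A move of level $i$ changes nothing along signals of type
$j$ unless $j\le i<K_j+1$. Carry out the move with $K=\max_{j\le i}K_j$ and
$\delta=\min_{j\le i}\hat\delta_j$, and reset $\hat\delta_j$ to $\delta'$ for
those $j$ with $j\le i<K_j+1$. During one step, each $\hat\delta_j$ changes
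finitely often, and so does the field on each bounded set. Each step therefore
ends with a regular field and positive numbers $\hat\delta_j$. The field obtained
after the last step is the required $\Psi^*$.

To check (\ref{move}) it is enough to make
$\int_s^t(\Psi_{\rm new}-\Psi_{\rm old})(x_\tau)d\tau$ uniformly small when
$\D(\Psi_{\rm new})\le\delta'\le1$. We shall use the absolutely continuous
function
\[
\tilde x(t)=x(0)+\int_0^t\big(\Psi_{\rm new}(x_\tau)+g(x_\tau)d(\tau)\big)d\tau,
\qquad |x-\tilde x|\le\delta' .
\]
We shall also use integration by parts in the following form. If all integrals of
a scalar function $\alpha$ over subintervals are at most $\sigma$ in absolute
value, and $y$ is continuous with bounded variation, then
\begin{equation}\label{parts}
\Big|\int_s^t\alpha y\,d\tau\Big|\le\sigma\,(\sup|y|+\operatorname{Var}y).
\end{equation}
The constants in $O(\cdot)$ may depend on $K$ and on all earlier choices, but not
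on the signal. In the formulas for fields we write $x$ for $\phi(0)$, and we put
$h_*(x)=h(x,w_*(x))$.

\smallskip
{\it Step 1: constant control values.} Write
\[
\Psi=f+gk+h_*+\sum_{i\ge0}\pi_i\Big(\sum_{l\ge1}a_lY_l(x)
+\sum_{l\ge1}p_l\big(h(x,w_l(\phi))-h_*(x)\big)\Big).
\]
The terms with the factor $\pi_i$ are said to have level $i$. Finitely many of
them are nonzero. In a term of level $i$, replace $h(x,w_l(\phi))$ by
$\sum_\nu\psi_\nu(w_l(\phi))h(x,v_\nu)$. Here $(\psi_\nu)$ is a finite Lipschitz
partition of unity on the bounded set $\{w_l(\phi):\|\phi\|_H\le i+1\}$, and
$\psi_\nu$ is supported in a small ball about the point $v_\nu$. The change is
uniformly small, so this is a move.

Every term of level $i$ now has the form $\pi_i\,a(\phi)Z(x)$, with $a$ regular
on $\C_{4\Delta}$. Either $Z$ is a bracket, or $Z=h(\cdot,v)-h_*$ with $v$
constant. In the second case we call the term {\it relaxed}. On the ball of
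radius $i+1$, the coefficients $a$ of the relaxed terms of level $i$ are
nonnegative, with sum at most $1$.

\smallskip
{\it Step 2: tame coefficients.} In all terms of level $i$, with one
$\sigma\in(0,\Delta]$, replace $a$ by the tame functional
\[
a^\sigma(\phi)=\frac1\sigma\int_{-\sigma}^0a(\phi_s)ds .
\]
The integrals of $(a-a^\sigma)(x_t)$ over subintervals are $O(\sigma)$. The
Lipschitz constant of $\tilde x$ is bounded independently of $\sigma$, so
$\pi_i(x_t)Z(\tilde x(t))$ has variation $O(1)$. By (\ref{parts}), the integral
of the change is $O(\sigma+\delta')$. So this is a move.

From now on, ``coefficient'' refers to the tame product $\pi_ia^\sigma$. The
coefficients of all the relaxed terms are nonnegative, with sum at most $1$. Let
$c_i$ be the constant for $K=i+1$ in the definition of admissibility near rest.
If $\|\phi\|_H\le i+1$ and some coefficient, of any level, is nonzero at $\phi$,
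then $N_H(\phi)\ge N_{4\Delta}(\phi_s)\ge c_i$ for some $s\in[-\Delta,0]$. Lemma
\ref{lemclock} i) thus gives a finite set ${\mathcal T}_i$ of clocks such that
\begin{equation}\label{cover}
\|\phi\|_H\le i+1\ \text{ and some coefficient is nonzero at }\phi
\ \Longrightarrow\ \max_{\theta\in{\mathcal T}_i}|\theta'(\phi)|\ge2 .
\end{equation}

\smallskip
{\it Step 3: brackets.} Split each bracket term of level $i$ by means of the tame
factors
\[
\frac{\sat(|\theta'|-1)}
{\max\{1,\sum_{\vartheta\in{\mathcal T}_i}\sat(|\vartheta'|-1)\}},
\qquad\theta\in{\mathcal T}_i .
\]
By (\ref{cover}) they add up to $1$ wherever the coefficient is nonzero. Each
bracket term now has a clock $\theta$, and its coefficient vanishes unless
$\phi\in S_i$ and $|\theta'(\phi)|>1$.

Consider such a term $a[X,Y]$, where $X,Y$ are shorter brackets. For $\sigma>0$
put
\[
A=\frac{a^2}{a^2+\sigma^2},\qquad B=\frac{2a\theta'}{\max\{1,(\theta')^2\}} .
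\]
These functionals are tame and vanish where $a$ does. Moreover
$|a-\theta'AB/2|=|a|(1-A)\le\sigma/2$. Fix a small $\sigma$, and replace the term
by
\begin{equation}\label{osci}
\sqrt\omega\;\theta'\,\big(A\cos(\omega\theta)X(x)+B\sin(\omega\theta)Y(x)\big),
\end{equation}
with $\omega$ large and $\delta'=1/\omega$. Let $U(t)$ be the value of
(\ref{osci}) along the signal, with $X,Y$ evaluated at $\tilde x(t)$ instead of
$x(t)$. This substitution costs $O(\omega^{-1/2})$, and $\dot{\tilde x}=U+O(1)$.
Write ${\sf c}=\cos(\omega\theta)$ and ${\sf s}=\sin(\omega\theta)$. Since
$\theta'$ is the time derivative of $\theta$, and $A,B$ have variation $O(1)$,
integration by parts gives
\begin{align*}
\int_s^tU\,d\tau&=\omega^{-1/2}\int_s^t
\big(B{\sf c}\,DY-A{\sf s}\,DX\big)\dot{\tilde x}\,d\tau+O(\omega^{-1/2})\\
&=\int_s^t\theta'\big(B{\sf c}\,DY-A{\sf s}\,DX\big)
\big(A{\sf c}\,X+B{\sf s}\,Y\big)d\tau+O(\omega^{-1/2}).
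\end{align*}
The last integrand is $\frac12\theta'AB[X,Y](\tilde x)$ plus products of
$\theta'\cos(2\omega\theta)$ or $\theta'\sin(2\omega\theta)$ with bounded
functions of variation $O(\sqrt\omega)$. By (\ref{parts}), these products have
integrals $O(\omega^{-1/2})$. So, for small $\sigma$ and then large $\omega$, the
integral of (\ref{osci}) is as close as we wish to that of $a[X,Y](x)$. This is a
move.

The two terms in (\ref{osci}) have shorter brackets, and tame coefficients which
vanish where $a$ does. The argument can therefore be repeated with the same
clock. After finitely many moves of each level, only input fields are left. These
terms are absorbed into $gk$, and $k$ remains regular.

\smallskip
{\it Step 4: parametrizing the relaxed control.} List the relaxed terms as
$p_l(\phi)(h(x,v_l)-h_*(x))$, $l\ge1$, and put $P_0=0$, $P_l=p_1+\dots+p_l\le1$.
For $s\in[0,1]$ and small $\sigma_l>0$, let
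\[
e_l(\phi,s)=\sat\big(\min\{s-P_{l-1}(\phi),\,P_l(\phi)-s\}/\sigma_l\big).
\]
Replace the $l$-th term by
\[
\int_0^1\Big(h\big(x,w_*(x)+e_l(\phi,s)(v_l-w_*(x))\big)-h_*(x)\Big)ds .
\]
The change vanishes where $p_l=0$ and is uniformly $O(\sigma_l)$, so this is a
move. The sets $\{s:e_l(\phi,s)>0\}$ are disjoint. Hence the field has become
\begin{equation}\label{avg}
f+gk+\int_0^1h(x,W(\phi,s))ds,\qquad
W(\phi,s)=w_*(x)+\sum_le_l(\phi,s)(v_l-w_*(x)).
\end{equation}
On each bounded set, $W$ is a locally Lipschitz function of $x$, $s$ and finitely
many tame functionals. The next step preserves this property. Also,
$W(\phi,\cdot)$ is constant unless some $p_l(\phi)\ne0$.

\smallskip
{\it Step 5: chattering.} Let $V_1,V_2$ be independent random variables, uniform
on $[0,1]$. For $\xi\in[0,1]$, let $\Gamma_\xi$ be the distribution function of
$\xi V_1+(1-\xi)V_2$. This variable has density at most $2$, so $\Gamma_\xi(s)$
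is Lipschitz in $(\xi,s)$. Moreover $\Gamma_0(s)=s$ on $[0,1]$, and
$\Gamma_\xi(\xi V_1+(1-\xi)V_2)$ is uniform on $[0,1]$. Let $\Lambda$ be the
$2$-periodic function with $\Lambda(\zeta)=|\zeta|$ on $[-1,1]$.

For each $i$ and each $\theta\in{\mathcal T}_i$ in turn, put
$\xi=\sat(|\theta'|-1)\sat(2\pi_i)$ and replace the current $W$ in (\ref{avg}) by
\[
W_{\rm new}(\phi,s)=W\Big(\phi,\
\Gamma_{\xi(\phi)}\big(\xi(\phi)\Lambda(\omega\theta(\phi))
+(1-\xi(\phi))s\big)\Big).
\]
Nothing changes where $\xi=0$, in particular outside $S_i$ and where
$|\theta'|\le1$. So we may divide the change of the field by $\theta'$. On the
ball of radius $K$, the change can then be written as
\[
\theta'(\phi)\,Z(x,y(\phi),\omega\theta(\phi)).
\]
Here $y$ is a finite list of tame functionals which includes $\xi$ and $\theta'$.
The map $Z$ is locally Lipschitz and does not depend on $\omega$. It is
$2$-periodic in its last argument, with zero mean by the uniformity noted above.
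Hence $\Pi(z,\zeta)=\int_0^\zeta Z(z,\zeta')d\zeta'$ is bounded and Lipschitz in
$z$ on bounded sets, uniformly in $\zeta$.

The map $W_{\rm new}(\phi,\cdot)$ takes its values in the range of
$W(\phi,\cdot)$. Therefore $z(t)=(\tilde x(t),y(x_t))$ is continuous, with
variation bounded independently of $\omega$. Summing the increments of
$\Pi(z,\omega\theta)$ over a fine partition and passing to the limit gives
\[
\omega\int_s^t\theta'Z(z,\omega\theta)d\tau
=\big[\Pi(z,\omega\theta)\big]_s^t+O(\operatorname{Var}z)=O(1).
\]
The integral of the change is thus $O(1/\omega+\delta')$, and we have a move.

The map $W_{\rm new}(\phi,\cdot)$ is constant if $W(\phi,\cdot)$ is, and also if
$\xi(\phi)=1$. If some $p_l(\phi)\ne0$, choose $i$ with $\pi_i(\phi)\ge1/2$. By
(\ref{cover}), $\xi(\phi)=1$ for one of the clocks in ${\mathcal T}_i$. So at the
end $W$ is independent of $s$ at every $\phi$, and (\ref{avg}) is an admissible
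field.
\end{IEEEproof}

\subsection{The Closed-Loop Estimate}

Let $\Psi$ be given by Lemma \ref{lemswitch}, and put $\alpha(s)=\beta(2s,0)+s$.
The letter $M$ will denote numbers $2^i$ with $i$ an integer. For each $M$ choose
$T(M)\ge H+2\Delta$ with $\beta(2M,T(M)-H-2\Delta)\le M/8$. Neither $\alpha$ nor
$T$ depends on $\eps$.

For $M\ge4\kappa(3\eps)$ put $K(M)=\alpha(M)+1+T(M)+r(M)$, and let $\delta(M)$ be
given by Lemma \ref{lemswitch} for $K(M)$. For each $j$, finitely many of these
$M$ have $\lfloor M/2\rfloor=j$. Let $K_j$ be the largest of their $K(M)$ and
$\delta_j$ the smallest of their $\delta(M)$, with $K_j=\delta_j=1$ if there are
none. Let $\Psi^*$ be given by Lemma \ref{lemreal}.

Take a maximal solution of $\dot x=\Psi^*(x_t)+g(x_t)d$, with $b$ as in
(\ref{defb}). Let $M\ge4\kappa(b)$, so that $\|d\|_\infty\le r(M)$, and suppose
$\|x_s\|_H\le M$. Consider an interval $[s,t]$ of length at most $T(M)$ on which
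$M/2\le\|x_\tau\|_H\le\alpha(M)+1$. After a time shift, the solution on this
interval is a $K(M)$-signal. Lemmas \ref{lemreal} and \ref{lemswitch} give
\[
|x(\tau)|\le\beta\big(2M,(\tau-s-2\Delta)^+\big)+M/4\le\alpha(M),
\qquad s\le\tau\le t .
\]
So $\|x_\tau\|_H\le\alpha(M)$ on the interval. Its length is less than $T(M)$,
since otherwise $\|x_t\|_H\le3M/8$. By continuity, $\|x_\tau\|_H$ is at most
$M/2$ at some time in $[s,s+T(M)]$, and it does not exceed $\alpha(M)$ before
that time. Applying this from the last time up to $t$ at which the norm is at
most $M$, we find that $\|x_t\|_H\le\alpha(M)$ for all $t\ge s$. In particular,
taking $s=0$ and $M$ large, the solution is bounded and exists for all $t\ge0$.

For $v>0$, let $M_v$ be the least $M\ge v$. Put
$\hat\beta(v,t)=\alpha(2^{-i}M_v)$, where $i\ge0$ is the largest integer with
$\sum_{0\le l<i}T(2^{-l}M_v)\le t$, and put $\hat\beta(0,t)=0$. The halving above
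can be repeated down to the least $M\ge4\kappa(b)$, which is less than
$8\kappa(b)$. Hence
\[
\|x_t\|_H\le\max\{\hat\beta(\|x_0\|_H,t),\ \alpha(8\kappa(b))\}.
\]
We have $\hat\beta(v,t)\le\alpha(2v)$, and $\hat\beta(v,t)\to0$ as $t\to\infty$,
uniformly for bounded $v$. By the standard construction (see the proof of
Proposition 2.5 in \cite{LSW}), $\hat\beta$ is majorized by some
$\beta^*\in{\mathcal{KL}}$, which does not depend on $\eps$. With
$\varrho(s)=\alpha(8\kappa(s))$, a function of class ${\mathcal K}_\infty$, we
obtain
\[
|x(t)|\le\beta^*(\|x_0\|_H,t)+\varrho\big(2\gamma(\eps\|d\|_\infty)\big)
+\varrho(3\eps).
\]
Given $\eps'>0$, use the field $\Psi^*$ built for some $\eps\le\eps'$ with
$\varrho(3\eps)\le\eps'$. These admissible fields form a stabilizing family with
memory $5H_0$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thdegree}}

\subsection{Necessity}

The reduction of a degree to constant functions is a classical device for
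retarded equations \cite{Mawhin}. We use the fixed point index of compact maps on
a closed convex subset of a Banach space \cite[Theorem 11.1]{Amann}. It equals
$1$ for a constant map with value in the open set considered. It is invariant
under compact homotopies without fixed points on the boundary. It is unchanged by
restriction to a closed convex subset which contains the range of the map.

Let $\Psi_\eps$ be an admissible field on $\C_H$ satisfying (\ref{isps}), and let
$d=0$. The field $F_0=\bar\Psi_\eps$ is ordinary and has no zero with $|x|>\eps$.
As $\eps$ is arbitrary, it is enough to show that $\deg(-F_0,B_{2\eps},0)=1$.

Let $L>0$ bound $|\Psi_\eps|$ on the ball of radius $\beta(2\eps,0)+4\eps$. Let
${\mathcal M}\subset\C_H$ be the closed convex set of $L$-Lipschitz functions,
and let $\Omega=\{\phi\in{\mathcal M}:\|\phi\|_H<2\eps\}$. The closure
$\overline\Omega$ is compact. For $s\in[0,1]$, let $S^s_t$ be the time-$t$
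solution map of
\[
\dot x(t)=\Psi_\eps\big(\tau\mapsto x(t+s\tau)\big).
\]
If $s=1$, or if $Lt\le\eps/2$, it maps $\overline\Omega$ into ${\mathcal M}$,
continuously in $(s,t,\phi)$.

For large $t$ we have $S^1_t(\overline\Omega)\subset\Omega$. Then $S^1_t$ is
linearly homotopic to the zero map and has index $1$ on $\Omega$. For any $t>0$,
a fixed point of $S^1_t$ gives a periodic solution, which has norm at most $\eps$
by (\ref{isps}). So the index of $S^1_t$ is $1$ for all $t>0$.

Let now $t>0$ be small. Suppose $S^s_t\phi=\phi$ with $\|\phi\|_H=2\eps$. The
solution is $t$-periodic and $L$-Lipschitz, so it stays within $Lt$ of $\phi(0)$.
Hence $3\eps/2\le|\phi(0)|\le2\eps$, and averaging the equation over a period
gives $F_0(\phi(0))=O(t)$, uniformly in $s$ and $\phi$. This is impossible for
small $t$. So $S^0_t$ has index $1$.

The equation for $s=0$ is $\dot x=F_0(x)$. Let $\varphi_t$ be its flow, and
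consider the homotopy
\[
\phi\mapsto(1-\sigma)S^0_t\phi+\sigma\,\overline{\varphi_t(\phi(0))},
\qquad 0\le\sigma\le1 .
\]
A fixed point in $\overline\Omega$ has $\varphi_t(\phi(0))=\phi(0)$, so
$|\phi(0)|<3\eps/2$ as above. Then $\|S^0_t\phi\|_H\le2\eps$, and therefore
$\|\phi\|_H<2\eps$ if $\sigma>0$. Thus the map at $\sigma=1$ has index $1$. Its
range consists of constants, so
$\deg(\mathrm{id}-\varphi_t,B_{2\eps},0)=1$. Finally,
$(\mathrm{id}-\varphi_t)/t\to-F_0$ uniformly on the closed ball as $t\to0$, and
the assertion follows.

\subsection{Sufficiency}

By Hypothesis \ref{hrank}, for each $x$ every $v\in R^n$ is a linear combination
of brackets at $x$ plus a convex combination of values of $h(x,\cdot)$. A smooth,
locally finite partition of unity in $(x,v)\in R^{2n}$ therefore gives
\[
\Xi(x,v)=\sum_la_l(x,v)Y_l(x)+\sum_lp_l(x,v)h(x,w_l),\qquad
|\Xi(x,v)-v|\le\eps .
\]
Here the $w_l$ are constant, the sums are locally finite with smooth
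coefficients, $p_l\ge0$ and $\sum_l p_l=1$. So
\[
\Psi_\eps(\phi)=f(\phi)-\eps^{-2}g(\phi)g(\phi)^T\phi(0)
+\Xi\big(\phi(0),-\phi(0)-f(\phi)\big)
\]
is an extended field on $\C_\Delta$. Along its disturbed solutions, almost
everywhere,
\[
\frac{d}{dt}|x|^2\le-2|x|^2+2\eps|x|-2\eps^{-2}|g^Tx|^2+2|g^Tx||d|
\le-|x|^2+\eps^2+\eps^2|d|^2 .
\]
Hence (\ref{isps}) holds with $\beta(s,t)=e^{-t/2}s$ and $\gamma(s)=s$.

For $|x|\ge2\eps$ we have $x^T\bar\Psi_\eps(x)<0$, so
$\deg(-\bar\Psi_\eps,B_{2\eps},0)=1$. The field $F_0$ of Hypothesis \ref{hdeg}
also has $\deg(-F_0,B_{2\eps},0)=1$. The set $\{|x|\ge2\eps\}$ deformation
retracts onto a sphere. By Hopf's theorem, $F_0$ and $\bar\Psi_\eps$ are
homotopic on this set through nonvanishing fields. (For $n=1$, the degree
condition says that $xF_0(x)<0$ there, and the linear homotopy works.) Since
$E(x)=R^n$, statement 2) of Theorem \ref{thgeneral} holds with $H_0=\Delta$.
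\hfill$\blacksquare$

\section{Conclusions}

For input-to-state practical stabilization, a time-invariant feedback with finite
memory can use relaxed controls and Lie brackets of delay-free input fields,
subject only to a homotopy condition on the constant histories. When these
generate all velocities, a degree condition of Brockett type is necessary and
sufficient, for every retarded drift which is Lipschitz on bounded sets. The
results concern existence: the laws use high gains and high frequencies, and we
have not estimated their size. The proofs give neither exact asymptotic stability
with a law continuous at the origin, nor brackets of input fields which depend on
delayed states.

\end{document}
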